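\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{Rule}{Rule}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\p{\partial}
\def\l{\langle}
\def\r{\rangle}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\U{\mathcal U}
\def\V{\mathcal V}
\def\W{\mathcal W}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\Z{\mathcal Z}
\def\H{\mathcal H}
\def\N{\mathcal N}
\def\C{\mathcal C}
\def\E{\mathcal E}
\def\EE{\mathbb E}
\def\dom{\operatorname{dom}}
\def\hk{{\hat k}}

\begin{document}

\title[Proximal ADMM with random noise]
{On a data-driven choice of the iteration number for proximal ADMM with random noise}
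\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When the proximal alternating direction method of multipliers (ADMM) is applied to a linear
inverse problem with a convex penalty, the iteration number is the regularization parameter.
We show how to choose it when the noise is random. The rule needs two independent measurements
with sub-Gaussian noise of known level; these can be produced from one measurement with Gaussian
white noise. It uses no information on the solution or on the spectrum of the operator. Under a
strong convexity condition on the augmented Lagrangian we prove that, with high probability, the
total error of the selected iterate is within a constant factor of the smallest total error in
the same run, up to a logarithmic variance term. The total error is the Bregman distance to the
sought solution plus weighted residual and noise correlation terms. For the augmented Lagrangian
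method no strong convexity is needed. For white noise, Hilbert--Schmidt operators and strongly
convex penalties, the rule turns noise-free convergence rates of any order into statistical ones.
It attains the classical minimax orders under H\"older source conditions up to the benchmark and,
in $L^p$ with $p$ near $1$, for the deblurring of functions of bounded variation.
\end{abstract}

\maketitle

\section{\bf Introduction}

The alternating direction method of multipliers (ADMM) \cite{GM1976,GM1975} breaks a convex
problem into simpler pieces that are solved in turn. This suits linear inverse problems $Ax=b$
in which prior knowledge is expressed by a closed convex set $\C$ and a convex penalty $f$, so
that the sought solution $x^\dag$ solves
\begin{equation}\label{ip}
\min\{f(Lx): Ax=b,\ x\in\C\cap\dom(L)\}.
\end{equation}
Here $A:\X\to\H$ is a bounded and $L:\dom(L)\subset\X\to\Y$ a closed linear operator between
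Hilbert spaces. For noisy data $\tilde b$ and $\rho_1,\rho_2,\rho_3>0$ let
\begin{align*}
\mathscr L(z,y,x;\la,\mu,\nu)&:=f(y)+\iota_\C(x)+\l\la,Az-\tilde b\r+\l\mu,Lz-y\r+\l\nu,z-x\r\\
&\quad\ +\frac{\rho_1}2\|Az-\tilde b\|^2+\frac{\rho_2}2\|Lz-y\|^2+\frac{\rho_3}2\|z-x\|^2 .
\end{align*}
Jiao, Jin, Lu and Wang \cite{JJLW2016,JJLW2017} proposed to regularize (\ref{ip}) by early
termination of the proximal ADMM
\begin{equation}\label{padmm}
\begin{split}
&z^{k+1}=\arg\min_z\Big\{\mathscr L(z,y^k,x^k;\la^k,\mu^k,\nu^k)+\tfrac12\|z-z^k\|_Q^2\Big\},\\
&(y^{k+1},x^{k+1})=\arg\min_{y,x}\mathscr L(z^{k+1},y,x;\la^k,\mu^k,\nu^k),\\
&\la^{k+1}=\la^k+\rho_1(Az^{k+1}-\tilde b),\qquad \mu^{k+1}=\mu^k+\rho_2(Lz^{k+1}-y^{k+1}),\\
&\nu^{k+1}=\nu^k+\rho_3(z^{k+1}-x^{k+1}),
\end{split}
\end{equation}
where $Q$ is positive semi-definite. A single run then replaces the solution of many Tikhonov
problems. For strongly convex $f$ and $\|\tilde b-b\|\le\delta$ they proved convergence as
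$\delta\to0$ under stopping rules of discrepancy type. Jin \cite{Jin2023} obtained the rate
$O(\delta^{1/4})$ under a benchmark source condition and an a priori rule. Related methods are
studied in the same noise model in \cite{FLR2011,Jin2022,MMRV2022,OBGXY2005}.

These results say little about random noise. White noise has infinite norm, and after
discretization its norm depends mainly on the number of samples, not on the harm it does to the
reconstruction. In the experiment of \cite{Jin2023} the noise is random, and the reported iterate
is found by comparison with $x^\dag$. This raises the question whether an iterate of comparable
quality can be recognized from the data alone.

For methods that are linear in the data, this question has been studied thoroughly by spectral
calculus, see \cite{BHR2018,Cav2008,Jahn2022,LW2020}. That tool is lost once $f$ is not quadratic
or a constraint is active. Statistical bounds for early stopping with non-quadratic penalties are
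given in \cite{PZTT2025,VKR2020,WKR2025}, but they primarily concern the prediction error
$\|A(x^k-x^\dag)\|$, at an oracle or a priori index. Cross-validation can estimate this error.
However, a small prediction error does not exclude a very large reconstruction error, and
minimizing the validation error can fail even in one dimension (Remark \ref{Rk:cv}). We know of
no published rule that controls the reconstruction error of (\ref{padmm}) under white noise.

We propose such a rule. Run the method for $K$ steps on each of two independent measurements.
Let $T_k$ be the total misfit of the $k$th iterates to their own data and $V_k$ their total
misfit to each other's data, see (\ref{TV}). We select the first index $\hk$ for which
$$
\max\{T_\hk,V_\hk\}\le\min_{1\le l\le K}\big(V_l+2|V_l-T_l|\big)+4\tau .
$$
Here $\tau$ is an explicit multiple of $\ep^2\log(4K/\beta)$, $\ep$ is the noise level and
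$1-\beta$ the desired confidence. Let $R_k$ be the total error (\ref{Rk}) of the $k$th iterates.
It consists of their Bregman distance to the sought solution and $k$ times their squared
residuals and their correlation with the noise. Our main result, Theorem \ref{thm:main}, states
that for sub-Gaussian noise
\begin{equation}\label{oracle}
R_\hk\le C\min_{1\le k\le K}(R_k+k\tau)\qquad\mbox{with probability at least }1-\beta.
\end{equation}
Both sides refer to the same realization of the noise. No source condition, Lagrange multiplier
or restriction on the penalty parameters is needed. We prove (\ref{oracle}) in Section
\ref{sect2} for the general two-block proximal ADMM under a strong convexity condition on the
augmented Lagrangian, and $C$ depends only on the constant in that condition. The condition holds
for (\ref{padmm}) under the assumptions of \cite{Jin2023}. For the augmented Lagrangian method,
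that is, the Bregman iteration \cite{OBGXY2005}, it holds with any convex penalty.

The idea is that the data can reveal when the residual and noise terms are nearly minimal, and
that these terms govern how the unobservable Bregman distance changes, both forward and backward
along the iteration (Proposition \ref{prop:fb}). The tolerance $2|V_l-T_l|$ is large enough to
force a definite decrease of the Bregman distance, on average, at the steps before $\hk$. Several
ingredients are borrowed. Taking the first nearly optimal candidate recalls the
one-standard-error rule \cite{BFOS1984}, and $V_l-T_l$ estimates the optimism in the sense of
\cite{Efron2004}. Repeated measurements were used for parameter choice in linear methods in
\cite{BP2005}. The splitting of one Gaussian measurement into two can be found in \cite{Nem2000}.

In Section \ref{sect3} we apply (\ref{oracle}) to (\ref{padmm}) with strongly convex $f$, white
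noise and a Hilbert--Schmidt operator. The rule balances the noise-free error against a variance
term, however fast the noise-free error decays (Theorem \ref{thm:ip}). It is therefore always
consistent, and it adapts to unknown source conditions. With a total variation penalty plus a
quadratic term, it attains the minimax order for functions of bounded variation in $L^p$ with $p$
near $1$, without logarithmic loss (Theorem \ref{thm:tv}).

Two limitations should be kept in mind. The rule selects an iterate after $K$ steps have been
computed, so it does not halt the computation at $\hk$. Moreover, $R_k$ may exceed the squared
norm error, and we do not claim (\ref{oracle}) with the norm error alone on the right.

Throughout, Hilbert spaces are real and separable. We write $\|w\|_G^2:=\l w,Gw\r$ for a bounded,
self-adjoint, positive semi-definite operator $G$, $\iota_\C$ for the indicator function of $\C$,
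$\p$ for the convex subdifferential, and $\Delta w^k:=w^k-w^{k-1}$ for any sequence. The symbol
$O_P$ denotes a bound in probability as $\ep\to0$.

\section{\bf Proximal ADMM for convex problems with noisy constraints}\label{sect2}

In this section we study the problem
\begin{equation}\label{prob}
\mbox{minimize } H(w):=g_1(u)+g_2(v)\quad\mbox{subject to } Mw:=M_1u+M_2v=c
\end{equation}
for $w=(u,v)\in\W:=\U\times\V$. The penalty parameter is absorbed into $M$ and $c$. With data
$\tilde c$, an initial guess $w^0$ and $\la^0=0$, the proximal ADMM reads
\begin{equation}\label{alg}
\begin{split}
u^k&\in\arg\min_u\Big\{g_1(u)+\l\la^{k-1},M_1u\r+\tfrac12\|M(u,v^{k-1})-\tilde c\|^2
+\tfrac12\|u-u^{k-1}\|_{P_1}^2\Big\},\\
v^k&\in\arg\min_v\Big\{g_2(v)+\l\la^{k-1},M_2v\r+\tfrac12\|M(u^k,v)-\tilde c\|^2
+\tfrac12\|v-v^{k-1}\|_{P_2}^2\Big\},\\
\la^k&=\la^{k-1}+Mw^k-\tilde c .
\end{split}
\end{equation}
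The primal iterates depend on the data only through $M^*\tilde c=M^*c+\eta$, where
$\eta=M^*(\tilde c-c)$. In order to include white noise we allow an arbitrary $\eta\in\W$. Then
$\|Mw-\tilde c\|^2$ stands for $\|Mw\|^2-2\l M^*c+\eta,w\r$, and the last line of (\ref{alg}) is
read as an update of $M^*\la^k$. We put $Gw:=(P_1u,(P_2+M_2^*M_2)v)$.

\begin{assumption}\label{Ass1}
$\U$, $\V$, $\Z$ are Hilbert spaces, $M_1:\U\to\Z$ and $M_2:\V\to\Z$ are bounded and linear,
$P_1$, $P_2$ are bounded, self-adjoint and positive semi-definite, and $g_1$, $g_2$ are proper,
convex and lower semi-continuous. The subproblems in (\ref{alg}) have minimizers. The sought
solution $w^\dag$ satisfies $Mw^\dag=c$ and $H(w^\dag)<\infty$.
\end{assumption}

\begin{assumption}\label{Ass2}
There are $\kappa\ge0$ and a bounded, self-adjoint, positive semi-definite, block diagonal
operator $\Sigma$ on $\U\times\V$ such that, for all $w,w'\in\W$ and $p\in\p H(w)$,
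$$
H(w')\ge H(w)+\l p,w'-w\r+\|w'-w\|_\Sigma^2,
$$
and such that $\|w\|_G^2\le\kappa(\|w\|_\Sigma^2+\|Mw\|^2)$ for all $w\in\W$.
\end{assumption}

Both assumptions are in force in this section, and $C$ denotes constants that depend only on
$\kappa$.

\begin{remark}
If $\V=\{0\}$ and $P_1=0$, then (\ref{alg}) is the augmented Lagrangian method. Here $G=0$, so
Assumption \ref{Ass2} holds for every convex $H$ with $\Sigma=0$ and $\kappa=0$. Applying this
method to $H-\frac12\|M\cdot\|^2$, when that function is convex, gives the dual gradient or
linearized Bregman iteration $w^k\in\arg\min_w\{H(w)+\l\la^{k-1}-\tilde c,Mw\r\}$, which is thus
covered too. If $H$ is strongly convex, Assumption \ref{Ass2} holds for all $P_1$ and $P_2$.
\end{remark}

Let $h(w):=H(w)-H(w^\dag)$, $e^k:=w^k-w^\dag$, $r^k:=Me^k$ and $\Lambda^k:=\sum_{l=1}^kr^l$. Since
$M^*\la^k=M^*\Lambda^k-k\eta$, the optimality conditions for (\ref{alg}) take the form
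\begin{equation}\label{opt}
p^k:=k\eta-M^*\Lambda^k-N\Delta w^k\in\p H(w^k),\qquad k\ge1,
\end{equation}
where $Nw:=Gw-M^*M_2v$. From $\|M_2v\|\le\|w\|_G$ and Assumption \ref{Ass2} we get
\begin{equation}\label{N}
|\l Nw,w'\r|\le\|w\|_G\big(\|w'\|_G+\|Mw'\|\big)\le C\|w\|_G\big(\|w'\|_\Sigma+\|Mw'\|\big).
\end{equation}
The Bregman distance between $w^\dag$ and $w^k$ is
\begin{equation}\label{Dk}
D_k:=-h(w^k)+\l p^k,e^k\r=-h(w^k)+kn_k-\l\Lambda^k,r^k\r-\l N\Delta w^k,e^k\r,
\end{equation}
where $n_k:=\l\eta,e^k\r$. It satisfies $D_k\ge\|e^k\|_\Sigma^2$, and the subgradient inequality
at $w^i$ gives
\begin{equation}\label{three}
D_j-D_i\le\l p^j-p^i,e^j\r\qquad\mbox{for all }i,j\ge1.
\end{equation}
We define the squared residual $q_k$ and the \emph{total error} $R_k$ by
\begin{equation}\label{Rk}
q_k:=\|r^k\|^2+\|\Delta w^k\|_G^2,\qquad S_k:=q_k+|n_k|,\qquad R_k:=D_k+kS_k .
\end{equation}
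We also set $\alpha_k:=\|\Delta w^k\|_G^2$ and $E_k:=\frac12q_k-n_k$, so that $|E_k|\le S_k$. Up
to an additive constant, $E_k$ equals $\frac12\|Mw^k-\tilde c\|^2+\frac12\alpha_k$. The
monotonicity of this quantity is known from \cite{HY2015} and \cite[Lemma 2.3]{Jin2023}. We need
a version that records what is dissipated.

\begin{lemma}\label{lem:mono}
Let $\pi^l:=M_1\Delta u^l+M_2\Delta v^{l-1}$. Then
\begin{equation}\label{mono}
E_{l-1}-E_l\ge2\|\Delta w^l\|_\Sigma^2+\tfrac12\|\pi^l\|^2\qquad\mbox{for }l\ge2,
\end{equation}
and $\sum_{l=i}^j\alpha_l+\sum_{l=i+1}^j\|\pi^l\|^2\le C(S_i+S_j)$ for $1\le i<j$.
\end{lemma}

\begin{proof}
By (\ref{opt}), $\Delta p^l=\eta-M^*r^l-G\Delta^2w^l+M^*M_2\Delta^2v^l$. Assumption \ref{Ass2}
and polarization give
\begin{align*}
2\|\Delta w^l\|_\Sigma^2&\le\l\Delta p^l,\Delta w^l\r\\
&=E_{l-1}-E_l-\tfrac12\|\Delta r^l\|^2-\tfrac12\|\Delta^2w^l\|_G^2+\l M_2\Delta^2v^l,\Delta r^l\r\\
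&\le E_{l-1}-E_l-\tfrac12\|\Delta r^l-M_2\Delta^2v^l\|^2 .
\end{align*}
The last vector is $\pi^l$, which proves (\ref{mono}). For $l\ge i+2$ we apply Assumption
\ref{Ass2} to the staggered increment $(\Delta u^l,\Delta v^{l-1})$, whose image under $M$ is
$\pi^l$. This yields
$$
\|(\Delta u^l,\Delta v^{l-1})\|_G^2
\le\kappa\big(\|\Delta w^l\|_\Sigma^2+\|\Delta w^{l-1}\|_\Sigma^2+\|\pi^l\|^2\big)
\le2\kappa(E_{l-2}-E_l).
$$
Applying it to $(\Delta u^{i+1},0)$ and using
$\|M_1\Delta u^{i+1}\|^2\le2\|\pi^{i+1}\|^2+2\alpha_i$, we also find
$\|\Delta u^{i+1}\|_{P_1}^2\le C(\alpha_i+E_i-E_{i+1})$. Since $G$ is block diagonal, summation
gives $\sum_{l=i}^j\alpha_l\le C(\alpha_i+\alpha_j+E_i-E_j)\le C(S_i+S_j)$. The sum of the
$\|\pi^l\|^2$ is at most $2(E_i-E_j)$ by (\ref{mono}).
\end{proof}

We can now compare the Bregman distances at two arbitrary indices. The computations develop those
used for exact data in \cite[Lemma 2.5 and Theorem 2.7]{JJLW2016}. What matters here is that the
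norm of the noise does not appear.

\begin{proposition}\label{prop:fb}
For $1\le i<j$ we have
\begin{align}
\tfrac12D_j+\sum_{l=i+1}^j\big(E_l+\tfrac12q_l\big)&\le C(D_i+S_i+S_j),\label{forward}\\
\|\Lambda^j-\Lambda^i\|^2&\le Cj(D_i+S_i+jS_j),\label{drift}\\
D_i&\le2D_j+Cj(S_i+S_j).\label{backward}
\end{align}
\end{proposition}

\begin{proof}
Let $F_l:=D_l+\l N\Delta w^l,e^l\r$. By (\ref{N}), $|F_l-D_l|\le\frac12D_l+Cq_l$. For $l\ge2$,
(\ref{three}) and (\ref{opt}) give $D_l-D_{l-1}\le n_l-\|r^l\|^2-\l N\Delta^2w^l,e^l\r$, that is,
$$
F_l-F_{l-1}\le-E_l-\tfrac12q_l+\alpha_l+\l N\Delta w^{l-1},\Delta w^l\r .
$$
Because $M\Delta w^l=\pi^l+M_2\Delta^2v^l$, the last term is at most
$C(\alpha_{l-1}+\alpha_l+\|\pi^l\|^2)$ by (\ref{N}). Summing over $i<l\le j$ and using Lemma
\ref{lem:mono} we obtain (\ref{forward}).

For $l\le j$ we have $E_l\ge E_j\ge-S_j$. Hence (\ref{forward}) implies
$\sum_{l=i+1}^jq_l\le C(D_i+S_i+jS_j)$, and (\ref{drift}) follows from the Cauchy--Schwarz
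inequality.

Finally let $S:=S_i+S_j$. By (\ref{three}), (\ref{opt}), (\ref{drift}) and (\ref{N}),
\begin{align*}
D_i-D_j&\le-(j-i)n_i+\l\Lambda^j-\Lambda^i,r^i\r+\l N(\Delta w^j-\Delta w^i),e^i\r\\
&\le jS+C\sqrt{jS}\sqrt{D_i+jS}\le\tfrac12D_i+CjS,
\end{align*}
which is (\ref{backward}).
\end{proof}

Suppose now that two measurements $\tilde c_+$ and $\tilde c_-$ with noise $\eta_+$ and $\eta_-$
are available. Let $w_\pm^k$ be the corresponding iterates, started from a deterministic $w^0$.

\begin{assumption}\label{Ass3}
The $\W$-valued random variables $\eta_+$ and $\eta_-$ are independent, $w_\pm^k$ is a measurable
function of $\eta_\pm$, and for some $\ep>0$
$$
\EE\exp\l\eta_\pm,w\r\le\exp\big(\tfrac12\ep^2\|Mw\|^2\big)\qquad\mbox{for all }w\in\W.
$$
\end{assumption}

We define the training and validation errors
\begin{equation}\label{TV}
\begin{split}
T_k&:=\frac12\sum_\pm\big(\|Mw_\pm^k-\tilde c_\pm\|^2+\|\Delta w_\pm^k\|_G^2\big),\\
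V_k&:=\frac12\sum_\pm\big(\|Mw_\pm^k-\tilde c_\mp\|^2+\|\Delta w_\pm^k\|_G^2\big).
\end{split}
\end{equation}

\begin{Rule}\label{rule}
Given an integer $K\ge1$ and $\beta\in(0,1)$, put
$$
\tau:=4\ep^2\log(4K/\beta),\qquad\theta:=\min_{1\le l\le K}\big(V_l+2|V_l-T_l|\big)+4\tau .
$$
Let $\hk$ be the smallest integer $k\ge1$ with $\max\{T_k,V_k\}\le\theta$, and return
$\hat w:=\frac12(w_+^\hk+w_-^\hk)$.
\end{Rule}

Any index attaining the minimum passes the test, so $\hk\le K$. The pair $(w_+^k,w_-^k)$ is
itself a run of (\ref{alg}), for two uncoupled copies of (\ref{prob}) with noise
$(\eta_+,\eta_-)$ and the same $\kappa$. In the next theorem all quantities refer to this joint
run. Thus $D_k$, $q_k$, $n_k$, $h(w^k)$ and $\|\Lambda^k\|^2$ are sums over the two runs, $R_k$
is at most the sum of their total errors, and by convexity
\begin{equation}\label{mean}
\|\hat w-w^\dag\|_\Sigma^2\le\tfrac12D_\hk,\qquad\|M\hat w-c\|^2\le\tfrac12q_\hk,\qquad
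h(\hat w)\le\tfrac12h(w^\hk).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{Ass1}--\ref{Ass3} hold and let $\hk$ be given by Rule \ref{rule}. There is
an event $\Omega$ of probability at least $1-\beta$ on which, for all $1\le k\le K$,
\begin{align}
D_\hk+\max\{k,\hk\}\,S_\hk&\le C(R_k+k\tau),\label{main1}\\
|h(w^\hk)|&\le C\big(R_k+k\tau+k^{-1}\|\Lambda^k\|^2\big),\label{main2}
\end{align}
where $C$ depends only on $\kappa$. In particular (\ref{oracle}) holds.
\end{theorem}

\begin{proof}
Let $\chi_l:=\l\eta_-,e_+^l\r+\l\eta_+,e_-^l\r$. Expanding the squares in (\ref{TV}) gives
$T_l=E_l+c_*$ and $V_l=\frac12q_l-\chi_l+c_*$ with the \emph{same} constant $c_*$, independent
of $l$. The rule is unaffected by this constant, so we take $c_*=0$.

Put $\ell:=\log(4K/\beta)$ and condition on $\eta_\pm$. By Assumption \ref{Ass3} and the Chernoff
bound, with probability at least $1-2e^{-\ell}$,
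$$
|\l\eta_\mp,e_\pm^l\r|\le\ep\sqrt{2\ell}\,\|r_\pm^l\|\le\tfrac14\|r_\pm^l\|^2+2\ep^2\ell .
$$
Let $\Omega$ be the event that this holds for both signs and all $l\le K$. Its probability is at
least $1-\beta$, and on $\Omega$
\begin{equation}\label{V}
\tfrac14q_l-\tau\le V_l\le\tfrac34q_l+\tau,\qquad1\le l\le K.
\end{equation}
The rest of the proof is deterministic. Fix $k\le K$ and put $J:=R_k+k\tau$. Taking $l=k$ in the
definition of $\theta$ and using (\ref{V}) we get $\theta\le C(S_k+\tau)$, so
\begin{equation}\label{theta}
k\theta\le CJ .
\end{equation}

Let $m$ attain the minimum in Rule \ref{rule} and put $Y:=|V_m-E_m|$. Then $\hk\le m$. Since
$V_m\ge-\tau$ and $\{E_l\}$ is non-increasing,
\begin{equation}\label{low}
\theta\ge2Y+3\tau\qquad\mbox{and}\qquad E_l\ge-Y-\tau\ge-\tfrac12\theta\quad\mbox{for }l\le\hk.
\end{equation}
The definition of $\hk$, (\ref{V}) and (\ref{low}) show that $q_\hk\le4(\theta+\tau)\le6\theta$
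and $|E_\hk|\le\theta$. As $n_\hk=\frac12q_\hk-E_\hk$, it follows that
\begin{equation}\label{Shat}
S_\hk\le10\,\theta .
\end{equation}
Next we claim that
\begin{equation}\label{progress}
E_l+\tfrac12q_l\ge\tfrac19\theta\qquad\mbox{for }1\le l<\hk .
\end{equation}
This is clear if $E_l>\theta$. Otherwise $V_l>\theta$, so $\frac12q_l\ge\frac23(\theta-\tau)$ by
(\ref{V}), and (\ref{low}) gives
$$
E_l+\tfrac12q_l\ge\tfrac23\theta-Y-\tfrac53\tau\ge\tfrac23\theta-\tfrac59(2Y+3\tau)\ge\tfrac19\theta .
$$

If $\hk=k$, then (\ref{main1}) is trivial. If $\hk<k$, then $kS_\hk\le CJ$ by (\ref{theta}) and
(\ref{Shat}), and (\ref{backward}) with $i=\hk$, $j=k$ gives $D_\hk\le CJ$. If $\hk>k$, we insert
(\ref{progress}) and (\ref{low}) into (\ref{forward}) with $i=k$, $j=\hk$ and obtain
$$
\tfrac12D_\hk+\tfrac19(\hk-k-1)\theta-\tfrac12\theta\le C(D_k+S_k+S_\hk)\le CJ .
$$
With (\ref{theta}) this gives $D_\hk+\hk\theta\le CJ$, and (\ref{main1}) follows from
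(\ref{Shat}).

It remains to prove (\ref{main2}). Let $\bar k:=\max\{k,\hk\}$. Whichever of the two indices is
larger, (\ref{drift}) and (\ref{main1}) imply $\|\Lambda^\hk-\Lambda^k\|^2\le C\bar kJ$. By
(\ref{Dk}) and (\ref{N}),
$$
|h(w^\hk)|\le C\big(D_\hk+\bar kS_\hk\big)+\bar k^{-1}\|\Lambda^\hk\|^2
\le CJ+2k^{-1}\|\Lambda^k\|^2 .\qedhere
$$
\end{proof}

\begin{remark}\label{Rk:cv}
Rule \ref{rule} cannot be replaced by the minimization of $V_k$. Take the augmented Lagrangian
method with $\W=\mathbb R$, $H(w)=\frac12w^2$, a small number $M>0$, $w^\dag=0$,
$K=\lceil M^{-2}\rceil$, and independent centered Gaussian data $\tilde c_\pm$ of variance
$\ep^2$. Then $Mw_\pm^k=t_k\tilde c_\pm$, where $t_k=1-(1+M^2)^{-k}$ increases in steps of at
most $M^2$ to $t_K\ge\frac12$. As a function of $t_k$, $V_k$ is a convex quadratic with its
minimum at $2\tilde c_+\tilde c_-/(\tilde c_+^2+\tilde c_-^2)$, which exceeds $\frac12$ with
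probability $\frac13$. In that case the minimizer of $V_k$ has a squared error of order
$\ep^2/M^2$. For fixed $\beta$, the bound (\ref{main1}) with $k=1$ is of order $\ep^2\log(1/M)$.
\end{remark}

To obtain rates from Theorem \ref{thm:main} we have to estimate $R_k$. For the rest of this
section we return to a single run with a fixed $\eta$. We fix $k\ge1$ and let $I$ be the set of
integers in $[k/4,k]$. The first lemma is the usual contraction argument for ADMM (compare
\cite[Proposition 2.1]{Jin2023}) with a slowly moving multiplier.

\begin{lemma}\label{lem:fejer}
Let $d^l\in\W$ and $\omega_l\in\Z$ for $0\le l\le k$, and put $\Theta^l:=\sum_{j=1}^lMd^j$. Let
$\E,\psi_1,\dots,\psi_k\ge0$ satisfy $\|\omega_0\|^2+\|d^0\|_G^2\le k\E$ and, for $1\le l\le k$,
$$
k\|\omega_l-\omega_{l-1}\|^2\le\E,\qquad
\psi_l\le\E-\l\Theta^l-\omega_l,Md^l\r-\l N\Delta d^l,d^l\r .
$$
Then $\|\omega_l\|^2+\|\Theta^l\|^2+\|d^l\|_G^2\le Ck\E$ for $0\le l\le k$, and
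$\sum_{l=1}^k\psi_l\le Ck\E$.
\end{lemma}

\begin{proof}
Let $\Phi_l:=\|\Theta^l-\omega_l\|^2+\|d^l\|_G^2$. The definition of $N$ gives
$$
-\l N\Delta d^l,d^l\r\le-\l G\Delta d^l,d^l\r+\tfrac12\|\Delta d^l\|_G^2+\tfrac12\|Md^l\|^2 .
$$
Since $Md^l=\Delta\Theta^l$, polarization yields
$$
2\psi_l+\Phi_l\le2\E+\|\Theta^{l-1}-\omega_l\|^2+\|d^{l-1}\|_G^2\le(1+k^{-1})\Phi_{l-1}+4\E .
$$
As $\Phi_0\le k\E$, induction gives $\Phi_l\le15k\E$, and summation then bounds $\sum\psi_l$.
Finally $\|\omega_l\|\le2\sqrt{k\E}$ by the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:last}
Let $\E\ge0$ be such that $\sum_{l\in I}D_l\le k\E+\sum_{l\in I}q_l$ and
\begin{equation}\label{hyp}
q_l\le k\E,\qquad D_l+k|n_l|\le\E+\sqrt{k\E q_l}\qquad\mbox{for all }l\in I.
\end{equation}
Then $R_k\le C\E$.
\end{lemma}

\begin{proof}
For $l\in I$, (\ref{hyp}) gives $D_l+S_l\le Ck\E$, which settles the case $k\le3$. It also gives
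\begin{equation}\label{coer}
|n_l|\le\tfrac14q_l+2\E/k,\qquad E_l\ge\tfrac14q_l-2\E/k .
\end{equation}
Let $k\ge4$. From (\ref{forward}) with $i=\min I$, $j=k$ and from (\ref{coer}) we get
$\sum_{l\in I}q_l\le Ck\E$, and hence $\sum_{l\in I}(D_l+S_l)\le Ck\E$. So there is $i\in I$ with
$i\le3k/4$ and $D_i+S_i\le C\E$. Since $E_k\le E_i\le S_i$, (\ref{coer}) shows $S_k\le C\E$. A
second application of (\ref{forward}), with this $i$, yields
$(k-i)E_k\le\sum_{l=i+1}^kE_l\le C\E$. Thus $q_k\le C\E/k$ by (\ref{coer}), and (\ref{hyp})
completes the proof.
\end{proof}

Let $R_l^\circ$ be the total error of the run with $\eta=0$ and the same initial guess. Put
$$
B_k:=\max_{l\in I}R_l^\circ,\qquad\|w\|_{(k)}^2:=\|w\|_\Sigma^2+k\|Mw\|^2,
$$
and let $\Xi_k(\eta)\in[0,\infty]$ be the smallest constant such that
$k^2\l\eta,w\r^2\le\Xi_k(\eta)\|w\|_{(k)}^2$ on $\W$. We also define
$$
\Gamma_k(\eta):=\sup_{e\in\W}\big\{-h(w^\dag+e)+2k\l\eta,e\r-k\|Me\|^2\big\}.
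$$
This is the amount by which $w^\dag$ fails to minimize the Tikhonov functional
$H(w)+k\|Mw-\tilde c\|^2$. For $\eta=0$ such a defect serves as a measure of smoothness in
\cite{HKM2019}.

\begin{theorem}\label{thm:Rk}
Under Assumptions \ref{Ass1} and \ref{Ass2}, for every $k\ge1$,
\begin{align}
R_k&\le C\big(B_k+\Xi_k(\eta)\big),\label{bv}\\
R_k+k^{-1}\|\Lambda^k\|^2&\le C\big(\Gamma_k(\eta)+\Gamma_k(0)+k^{-1}\|e^0\|_G^2\big).\label{tik}
\end{align}
\end{theorem}

\begin{proof}
In each part $\E$ denotes the bracket on the right, which we may assume finite. Lemmas
\ref{lem:fejer} and \ref{lem:last} are applied with constant multiples of $\E$.

We begin with (\ref{bv}). The Riesz theorem, applied on the closure of the range of
$w\mapsto(\Sigma^{1/2}w,\sqrt kMw)$, gives $\eta=k^{-1}\Sigma^{1/2}\zeta+M^*\xi$ with
$\|\zeta\|^2+k\|\xi\|^2\le\E$. Mark the noise-free run by $\circ$ and put $d^l:=w^l-w_\circ^l$
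and $\omega_l:=l\xi$. By (\ref{opt}),
\begin{equation}\label{dp}
p^l-p_\circ^l=(l/k)\Sigma^{1/2}\zeta-M^*(\Theta^l-\omega_l)-N\Delta d^l .
\end{equation}
Let $\psi_l:=\frac12\l p^l-p_\circ^l,d^l\r\ge\|d^l\|_\Sigma^2$. Since
$|\l\Sigma^{1/2}\zeta,d^l\r|\le\E+\psi_l$, Lemma \ref{lem:fejer} applies. Let $l\in I$. Then
$q_l^\circ\le\E$, so the lemma gives $q_l\le Ck\E$. Moreover
$\|\Delta d^l\|_G\le\sqrt{q_l}+\sqrt\E$. Thus (\ref{dp}) and (\ref{N}) imply
\begin{equation}\label{test}
|\l p^l-p_\circ^l,w\r|\le C\big(\sqrt\E+\sqrt{q_l}\big)\|w\|_\Sigma+C\sqrt{k\E}\,\|Mw\|,
\qquad w\in\W.
\end{equation}
As in (\ref{three}),
$$
D_l-D_l^\circ\le\l p^l-p_\circ^l,e^l\r=2\psi_l+\l p^l-p_\circ^l,e_\circ^l\r .
$$
Using (\ref{test}) with $w=e^l$, together with $\|e^l\|_\Sigma^2\le D_l$ and
$q_l\le C\sqrt{k\E q_l}$, we find $D_l\le C(\E+\sqrt{k\E q_l})$. The same bound then holds for
$k|n_l|\le\sqrt{\E(D_l+kq_l)}$. Using (\ref{test}) with $w=e_\circ^l$, for which
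$\|e_\circ^l\|_{(k)}^2\le4\E$, we find $D_l\le2\psi_l+C\E+q_l$. We sum this over $I$, and Lemma
\ref{lem:last} gives (\ref{bv}).

We turn to (\ref{tik}). Since $k\|\cdot\|^2$ is continuous, the Fenchel--Rockafellar theorem
\cite[Chapter 15]{BC2011} gives
$$
\Gamma_k(\eta)=\min_{\omega\in\Z}\Big\{\frac{\|\omega\|^2}{4k}
+\sup_{e\in\W}\big(-h(w^\dag+e)+2k\l\eta,e\r-\l\omega,Me\r\big)\Big\},
$$
and the inner supremum is nonnegative. Let $\omega_{2k}$ be a minimizer, let $\omega_0$ be a
minimizer for $\eta=0$, and define $\omega_t$ for $0\le t\le2k$ by linear interpolation. Then
$\|\omega_t\|^2\le4k\E$, $k\|\omega_l-\omega_{l-1}\|^2\le4\E$, and
$-h(w^l)+tn_l\le\E+\l\omega_t,r^l\r$. Inserting this into (\ref{Dk}) yields
\begin{equation}\label{cert}
D_l+(t-l)n_l\le\E-\l\Lambda^l-\omega_t,r^l\r-\l N\Delta e^l,e^l\r .
\end{equation}
With $t=l$ we may apply Lemma \ref{lem:fejer} to $d^l=e^l$ and $\psi_l=D_l$. Hence
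$\sum_{l\le k}D_l\le Ck\E$ and $\|\Lambda^l\|^2+\|e^l\|_G^2\le Ck\E$ for $0\le l\le k$. This
bounds $\|\Lambda^k\|^2$ and implies $q_l\le Ck\E$. For $l\in I$ we now take $t=2k$ in
(\ref{cert}) if $n_l\ge0$, and $t=0$ otherwise. By the first inequality in (\ref{N}),
$D_l+\frac k4|n_l|\le\E+C\sqrt{k\E q_l}$. Lemma \ref{lem:last} gives (\ref{tik}).
\end{proof}

\begin{remark}
If $w^\dag$ solves (\ref{prob}) and has a Lagrange multiplier $\la^\dag$, then
$\Gamma_k(0)\le\|\la^\dag\|^2/(4k)$, and (\ref{tik}) gives $R_k^\circ=O(1/k)$. Last-iterate rates
of this kind for exact data are proved for restricted step sizes in \cite{DY2017,LH2026}.
\end{remark}

\section{\bf Proximal ADMM for linear inverse problems with white noise}\label{sect3}

We now return to (\ref{ip}) and the method (\ref{padmm}), started from a fixed initial guess with
$\la^0=\mu^0=\nu^0=0$. The data are $\tilde b_\pm=b+\ep W_\pm$, where $0<\ep\le\frac12$ and
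$W_\pm$ are independent standard Gaussian white noises on $\H$. One measurement
$\tilde b=b+\ep_0W$ is enough for this. Indeed, with a simulated independent white noise $W'$,
the data $\tilde b\pm\ep_0W'$ have the required form with $\ep=\sqrt2\ep_0$.

\begin{assumption}\label{Ass4}
(i) $A$ is bounded, $L$ is closed and densely defined, $Q$ is bounded, self-adjoint and positive
semi-definite, and $\C$ is closed and convex. For some $c_0>0$ we have
$\|z\|_L^2:=\|Az\|^2+\|Lz\|^2\ge c_0\|z\|^2$ on $\dom(L)$.

(ii) $f$ is proper and lower semi-continuous, $f-\sigma\|\cdot\|^2$ is convex for some
$\sigma>0$, and (\ref{ip}) has a solution $x^\dag$ with $f(Lx^\dag)<\infty$.

(iii) $A$ is a Hilbert--Schmidt operator from $\U:=(\dom(L),\|\cdot\|_L)$ to $\H$.
\end{assumption}

Parts (i) and (ii) are the setting of \cite{Jin2023}, and (i) makes $\U$ a Hilbert space. Part
(iii) ensures that $z\mapsto W_\pm(Az)$ is almost surely a bounded functional on $\U$, so that
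the $z$-subproblem makes sense. We denote the singular values of $A:\U\to\H$ by $s_j$ and put
$$
\N(k):=\sum_j\frac{ks_j^2}{1+ks_j^2}.
$$

The method (\ref{padmm}) is (\ref{alg}) with $u=z$, $v=(y,x)$, $g_1=0$,
$g_2(v)=f(y)+\iota_\C(x)$, $\|z\|_{P_1}=\|z\|_Q$, $P_2=0$, $w^\dag=(x^\dag,Lx^\dag,x^\dag)$ and
$$
Mw=\big(\sqrt{\rho_1}Az,\sqrt{\rho_2}(Lz-y),\sqrt{\rho_3}(z-x)\big),\qquad
\l\eta_\pm,w\r=\rho_1\ep W_\pm(Az).
$$
Its subproblems are strongly convex, so their minimizers exist and depend continuously on
$\eta_\pm$. Take $\|w\|_\Sigma^2=\sigma\|y\|^2$. Estimating $y$, $Lz$, $z$ and $x$ in this order
we see that
\begin{equation}\label{equiv}
\|y\|^2+\|z\|_L^2+\|z\|^2+\|x\|^2+k\|Az\|^2\le C\|w\|_{(k)}^2,\qquad k\ge1.
\end{equation}
Therefore Assumptions \ref{Ass1}--\ref{Ass3} hold, the last with $\sqrt{\rho_1}\ep$ in place of
$\ep$. In this section $\hat w=(\hat z,\hat y,\hat x)$ is always the output of Rule \ref{rule}
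with
\begin{equation}\label{choice}
K=\lceil\ep^{-2}\rceil,\qquad\beta=\ep,\qquad\tau=4\rho_1\ep^2\log(4K/\beta),
\end{equation}
and $\Omega$ is the event from Theorem \ref{thm:main}, which has probability at least $1-\ep$.

\begin{theorem}\label{thm:ip}
Under Assumption \ref{Ass4},
\begin{align*}
&\EE\Big[1_\Omega\big(\|\hat x-x^\dag\|^2+\|\hat y-Lx^\dag\|^2+\|\hat z-x^\dag\|_L^2\big)\Big]\\
&\qquad\le C\min_{1\le k\le K}\Big\{B_k+k\ep^2\big(\N(k)+\log(1/\ep)\big)\Big\},
\end{align*}
where $C$ depends only on $\rho_1,\rho_2,\rho_3,\sigma,c_0$ and $\|Q\|$. Moreover $B_k\to0$ as
$k\to\infty$, and hence $\hat x\to x^\dag$ in probability as $\ep\to0$.
\end{theorem}

\begin{proof}
In a singular system of $A:\U\to\H$ we have $W_\pm(Az)=\sum_js_jz_jW_{\pm,j}$, where the $z_j$
are the coefficients of $z$ and the $W_{\pm,j}$ are standard normal. Thus
$$
W_\pm(Az)^2\le\big(\|z\|_L^2+k\|Az\|^2\big)\sum_j\frac{s_j^2W_{\pm,j}^2}{1+ks_j^2},
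$$
and (\ref{equiv}) gives $\EE\,\Xi_k(\eta_\pm)\le Ck\ep^2\N(k)$. The estimate now follows from
(\ref{equiv}), (\ref{mean}), (\ref{main1}) and (\ref{bv}), since $\tau\le C\ep^2\log(1/\ep)$.

For the second assertion it suffices, by (\ref{tik}) with $\eta=0$, to show $\Gamma_k(0)\to0$.
Otherwise there are $\delta>0$ and, for infinitely many $k$, elements $e_k$ with
$h(w^\dag+e_k)+k\|Me_k\|^2\le-\delta$. Strong convexity implies that
$h(w^\dag+e)-\frac12\|e\|_\Sigma^2$ is bounded below, so $\|e_k\|_{(k)}$ is bounded. By
(\ref{equiv}), $\{e_k\}$ has a weak cluster point $e$. It satisfies $Me=0$ and
$h(w^\dag+e)\le-\delta$, which contradicts the minimality of $x^\dag$.
\end{proof}

To state rates we use, for $0<\gamma\le1$, the following source condition: there are
$\mu^\dag\in\p f(Lx^\dag)$, $\nu^\dag\in\p\iota_\C(x^\dag)$ and $\varrho>0$ such that
\begin{equation}\label{sc}
|\l\mu^\dag,Lz\r+\l\nu^\dag,z\r|\le\varrho\|Az\|^\gamma\|z\|_L^{1-\gamma}
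\qquad\mbox{for all }z\in\dom(L).
\end{equation}
The benchmark condition $L^*\mu^\dag+\nu^\dag\in\operatorname{Ran}(A^*)$ of \cite{Jin2023} is the
case $\gamma=1$.

\begin{corollary}\label{cor:rates}
Let Assumption \ref{Ass4} hold. Suppose that the noise-free total error satisfies
$R_k^\circ=O(k^{-\gamma})$ for some $\gamma>0$. For $\gamma\le1$ this is implied by (\ref{sc}).
\begin{enumerate}
\item[(i)] If $s_j=O(j^{-a})$ with $a>\frac12$, then
$\|\hat x-x^\dag\|=O_P\big(\ep^{2a\gamma/(2a\gamma+2a+1)}\big)$.
\item[(ii)] If $s_j$ decays geometrically, then
$\|\hat x-x^\dag\|=O_P\big((\ep^2\log(1/\ep))^{\gamma/(2\gamma+2)}\big)$.
\item[(iii)] If $R_k^\circ$ decays geometrically, then
$\|\hat x-x^\dag\|=O_P\big(\ep\log(1/\ep)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (\ref{sc}) and let $e=(z,y,x)$. With constants that now depend on $\mu^\dag$, $\nu^\dag$
and $\varrho$ as well,
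$$
-h(w^\dag+e)+\|e\|_\Sigma^2\le-\l\mu^\dag,y\r-\l\nu^\dag,x\r
\le C\|Me\|+\varrho\|Az\|^\gamma\|z\|_L^{1-\gamma}.
$$
By (\ref{equiv}) the right side is at most $Ck^{-\gamma/2}\|e\|_{(k)}$. Hence
$\Gamma_k(0)\le\sup_{t\ge0}(Ck^{-\gamma/2}t-t^2)=O(k^{-\gamma})$, and
$R_k^\circ=O(k^{-\gamma})$ by (\ref{tik}).

The rates follow from Theorem \ref{thm:ip} and Markov's inequality. In (i) we have
$\N(k)=O(k^{1/(2a)})$ and take $k\sim\ep^{-4a/(2a\gamma+2a+1)}$. In (ii) we have
$\N(k)=O(\log(1+k))$ and take $k\sim(\ep^2\log(1/\ep))^{-1/(\gamma+1)}$. In (iii) we use
$\N(k)\le k\sum_js_j^2$ and take for $k$ a large multiple of $\log(1/\ep)$.
\end{proof}

\begin{remark}
The rule does not know $\gamma$ or $a$, nor which of the three cases occurs. The order in (i) is
minimax already for $L=I$, $f=\frac12\|\cdot\|^2$, $\C=\X$, $s_j\sim j^{-a}$ and
$x^\dag=(A^*A)^{\gamma/2}\omega$ with $\|\omega\|\le1$, see \cite{Cav2008}. By (\ref{Dk}), the
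hypothesis of (iii) holds whenever the linear convergence result \cite[Theorem 2.9(i)]{Jin2023}
applies to the noise-free problem. We also note that for deterministic noise of norm $\delta$ one
has $\Xi_k\le\rho_1k\delta^2$. So, under (\ref{sc}) with $\gamma=1$, (\ref{bv}) gives
$\|x^k-x^\dag\|=O(\delta^{1/2})$ for $k\sim\delta^{-1}$, the order suggested by the experiment in
\cite{Jin2023}.
\end{remark}

Theorem \ref{thm:ip} measures the noise by a quadratic form and so ignores the particular shape
of the penalty. The estimates (\ref{main2}) and (\ref{tik}) retain this information. We show this
for the total variation $|\cdot|_{TV}$ on the torus $\mathbb T^d$, writing
$\|x\|_{BV}:=\|x\|_{L^1}+|x|_{TV}$. The rule is still the one fixed in (\ref{choice}).

\begin{theorem}\label{thm:tv}
Let $\X=\Y=L^2(\mathbb T^d)$, $L=I$ and $f=|\cdot|_{TV}+\sigma\|\cdot\|^2$ with $\sigma>0$, and
let $Q$ and $\C$ be as in Assumption \ref{Ass4}. Assume that $\|A\cdot\|$ is equivalent to the
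norm of $H^{-a}(\mathbb T^d)$ for some $a>d/2$. Let $\varrho>0$ and $1\le p<(2+2a)/(1+2a)$. Then,
for all $x^\dag\in\C$ with $f(x^\dag)\le\varrho$,
$$
\EE\big[1_\Omega\|\hat y-x^\dag\|_{L^p}\big]\le C\ep^{2/(2+2a+d)},
$$
where $C$ is independent of $\ep$ and $x^\dag$.
\end{theorem}

\begin{proof}
Assumption \ref{Ass4} holds because $A$ is injective and $a>d/2$. Put $\vartheta:=d/(2+2a)<1$,
$k:=\lceil\ep^{-2/(1+\vartheta)}\rceil\le K$ and $\Psi(y):=\|y\|_{BV}+k\|Ay\|^2$. Then
$k\tau\le C$ and $\Gamma_k(0)\le\varrho$. We first show that $\EE\,\Gamma_k(\eta_\pm)\le C$, and
omit the sign.

For $e=(z,y,x)$ we have $-h(w^\dag+e)\le C-\|y\|_{BV}$ and
$\|Me\|^2\ge c_1(\|Ay\|^2+\|z-y\|^2)$ with some $0<c_1\le1$. Maximizing over $z-y$ gives
\begin{equation}\label{G1}
\Gamma_k(\eta)\le C+Ck\ep^2\|A^*W\|^2+\sup_{y}\big\{2\rho_1k\ep W(Ay)-c_1\Psi(y)\big\}.
\end{equation}
The second term has bounded expectation, since $A$ is Hilbert--Schmidt. For the third let
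$Z_j:=\sup\{2\rho_1k\ep W(Ay):\Psi(y)\le2^j\}$. The space $BV$ embeds into the Besov space
$B^1_{1,\infty}$. As $1+a>d/2$, the $n$th entropy number of the embedding of $B^1_{1,\infty}$
into $H^{-a}$ is $O(n^{-(1+a)/d})$, see \cite[Section 3.3]{ET1996}; the result for domains
transfers to the torus by a partition of unity. So the unit ball of $BV$ can be covered by
$\exp(C\delta^{-2\vartheta})$ balls of radius $\delta$ in $H^{-a}$, and Dudley's entropy bound
\cite[Chapter 11]{LT1991} yields
$$
\EE Z_j\le Ck\ep\int_0^{\sqrt{2^j/k}}(2^j/\delta)^\vartheta\,d\delta
\le C\ep(2^jk)^{(1+\vartheta)/2}\le C2^{j(1+\vartheta)/2}.
$$
Since $Z_j$ is a seminorm of a Gaussian vector, $\EE Z_j^m\le C_m(\EE Z_j)^m$ for $m\ge1$
\cite[Chapter 3]{LT1991}. The supremum in (\ref{G1}) is at most
$$
Z_0+\sum_{j\ge1}\max\{Z_j-c_12^{j-1},0\}\le Z_0+\sum_{j\ge1}(c_12^{j-1})^{1-m}Z_j^m ,
$$
which has bounded expectation when $m>2/(1-\vartheta)$. Thus $\EE\,\Gamma_k(\eta_\pm)\le C$.

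Theorem \ref{thm:main} and (\ref{tik}) now give $\EE[1_\Omega(|h(w^\hk)|+kq_\hk)]\le C$. In view
of (\ref{mean}) and the two inequalities preceding (\ref{G1}),
\begin{equation}\label{Psi}
\EE\big[1_\Omega\Psi(\hat y-x^\dag)\big]\le C .
\end{equation}
It remains to interpolate. The Littlewood--Paley blocks $y_j$ of a function $y$ satisfy
$\|y_j\|_{L^1}\le C2^{-j}\|y\|_{BV}$ and $\|y_j\|_{L^2}\le C2^{ja}\|Ay\|$. Write $1/p=1-t/2$, so
that $0\le t<1/(1+a)$. By H\"older's inequality,
$$
\|y_j\|_{L^p}\le C\min\Big\{2^{ja}\|Ay\|,\ \big(2^{-j}\|y\|_{BV}\big)^{1-t}\big(2^{ja}\|Ay\|\big)^t\Big\}.
$$
The first expression grows geometrically in $j$, the second decays geometrically, and they agree
when $2^{j(1+a)}=\|y\|_{BV}/\|Ay\|$. Summation over $j$ gives
$$
\|y\|_{L^p}\le C\|y\|_{BV}^{a/(1+a)}\|Ay\|^{1/(1+a)}\le Ck^{-1/(2+2a)}\big(1+\Psi(y)\big).
$$
Since $k^{-1/(2+2a)}\le\ep^{2/(2+2a+d)}$, the assertion follows from (\ref{Psi}).
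\end{proof}

\begin{remark}
Theorem \ref{thm:tv} allows $x^\dag$ to have jumps. Its order agrees with the minimax lower bound
for functions of bounded variation in del \'Alamo and Munk \cite{dAM2020}, whose multiscale
estimator attains that bound up to logarithmic factors, for a wider range of $a$ and $p$.
\end{remark}

\begin{example}
The test problem of \cite{Jin2023} is the integral equation on $L^2[0,1]$ with kernel
$0.1\,(0.01+(s-t)^2)^{-3/2}$. There $L=I$, $f=\frac12\|\cdot\|^2$, $\C$ is the cone of
nonnegative functions and $x^\dag=\max\{A^*\omega,0\}$ for some $\omega\in L^2[0,1]$. Condition
(\ref{sc}) holds with $\gamma=1$, $\mu^\dag=x^\dag$ and $\nu^\dag=A^*\omega-x^\dag$. The kernel is
symmetric and analytic, so the singular values decay geometrically \cite{LR1984}. Under white
noise, the method (\ref{padmm}) with Rule \ref{rule} therefore satisfies
$$
\|\hat x-x^\dag\|_{L^2}=O_P\big(\ep^{1/2}(\log(1/\ep))^{1/4}\big)
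$$
by Corollary \ref{cor:rates}(ii), with the iterate selected from the data and the noise level
alone.
\end{example}

\end{document}
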